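# Online Steiner Tree with Arbitrary Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the fault-tolerant version of online Steiner tree, in which each arriving terminal must be joined to the others by $k$ edge-disjoint paths. The best known competitive ratio, from 2009, grows linearly with $k$. Known polylogarithmic algorithms provide only a fraction of the required paths.

We give a randomized algorithm that provides all $k$ paths and is $O(\log^3 n)$-competitive for every $k$. The algorithm generates its own predictions of future terminals and connects them ahead of time. Its analysis yields a general online rounding theorem for covering problems, which also handles vertex failures. If a predicted terminal set with $\eta$ errors is supplied, the ratio improves to $O(1+\min\{\eta,\ \log n\log^2(\eta+2)\})$. This is optimal for $\eta=O(\log n)$. The results concern competitive ratios, and the algorithms do not run in polynomial time.

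## 1 Introduction

An online network design algorithm must buy edges before it knows who will use them. Predictions about future requests can reduce the cost of this uncertainty. This paper shows that they are useful even when nobody supplies them: an algorithm can compute its own predictions and use them to improve a worst-case bound.

**Learning-Augmented Network Design.** Online Steiner tree with $q$ terminals has competitive ratio $\Theta(\log q)$ (Imase and Waxman 1991). Xu and Moseley (2022) showed that a predicted terminal set with $\eta$ errors reduces this to $\Theta(\log\eta)$, and pointed to more general network design problems as the next step. Azar, Panigrahi, and Touitou (2022) gave a framework covering Steiner tree, Steiner forest and facility location. For networks that must survive failures, the competitive ratio is not understood even without predictions.

**The $k$-Connected Steiner Tree Problem.** We are given an undirected graph $G=(V,E)$ with $n$ vertices and $m\ge2$ edges, costs $c_e\ge0$, a root $r$, and an integer $k\geq 1$. Terminals $t_1,\dots,t_q$ arrive one at a time, and $q$ is unknown. When a terminal arrives, we must buy edges so that it has $k$ edge-disjoint paths to $r$. Each edge can be bought only once, and purchases are irrevocable. Edge connectivity is transitive, so the unrooted problem is the case where $r$ is the first terminal.

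This problem is the single-source case of online survivable network design, where requests are arbitrary pairs with their own requirements. For that problem, Gupta, Krishnaswamy, and Ravi (2009) gave a randomized $\tilde O(k\log^3 n)$-competitive algorithm, where $k$ is the largest requirement. They also proved an $\Omega(\log n)$ lower bound.

Later work removed the factor $k$ by giving up connectivity. Dehghani et al. (2018) provide half of the paths. Hajiaghayi and Seddighin (2026) provide a $1-\varepsilon$ fraction, with ratio $O(\log^3 n/\varepsilon)$ for uniform requirements. They leave open whether exact connectivity admits a ratio polylogarithmic in $n$.

The question is not only about computation. For online directed Steiner network, no polylogarithmic ratio is possible even with unlimited time (Hoppenworth et al. 2026).

### 1.1 Results

We answer the question for $k$-connected Steiner tree. Competitive ratios are in expectation against an oblivious adversary, and logarithms are base 2.

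- We give an $O(\log m\log^2(2q))$-competitive algorithm for every $k$. On simple graphs this is $O(\log^3 n)$. To our knowledge, it is the first polylogarithmic ratio for exact connectivity with unrestricted $k$ and general edge costs.
- Given predicted terminals with error $\eta$, we obtain ratio $O(1+\min\{\eta,\ \log m\log^2(\eta+2)\})$. The $O(\log\eta)$ bound for ordinary Steiner tree does not extend: already for $k=2$, the ratio is $\Omega(\eta)$ for $\eta$ up to about $\log n$.
- We prove an online rounding theorem for every covering problem that has a small integrality gap and satisfies a leave-one-out inequality. Both conditions are offline statements. As an application, the bounds above also hold when Steiner vertices can fail.

There are two limitations. The algorithms solve exponentially large zero-sum games, and the question for arbitrary request pairs remains open.

**Related Techniques.** Leave-one-out bounds and random-order greedy algorithms were used for offline single-source connectivity by Chuzhoy and Khanna (2008) and Chekuri and Korula (2008). Serving sampled requests in advance is standard when the input distribution is known (Gupta et al. 2004; Garg et al. 2008). We have no input distribution, so we obtain one from the minimax theorem.

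The main new ingredient is a potential that approximates the cost of serving a set of terminals. In expectation, a single sampled prediction halves our bound on this potential with no loss in the constant. This allows the step to be repeated at every time scale.

## 2 Online $k$-Connected Steiner Tree

This section proves the main theorem.

**Theorem 1.** *For every $k$, online $k$-connected Steiner tree has a randomized algorithm with competitive ratio $O(\log m\log^2(2q))$.*

### 2.1 Preliminaries

Let $U$ be the set of vertices other than $r$ that have $k$ edge-disjoint paths to $r$ in $G$. All terminals lie in $U$. Write $\mathrm{OPT}(B)$ for the optimal cost for a terminal set $B$, and $\mathrm{OPT}$ for that of the whole input.

Let $\delta(S)$ be the set of edges with exactly one end in $S$. For $x\in[0,1]^E$, write $x(A)=\sum_{e\in A}x_e$ and $c(x)=\sum_e c_ex_e$. We say that $x$ *serves* $B\subseteq U$ if $x(\delta(S))\ge k$ for every $S\subseteq V\setminus\{r\}$ that meets $B$. We identify an edge set with its indicator vector. By Menger's theorem, it serves $B$ exactly when it is feasible for $B$.

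Once a set $Z\subseteq U$ is served, the sets $S$ that meet $Z$ need no more edges. Accordingly, define

$$
\mathrm{LP}(B\mid Z)=\min\Big\{c(x):\ x\in[0,1]^E,\ \ x(\delta(S))\ge k\ \text{ for all } S\subseteq V\setminus(Z\cup\{r\}) \text{ that meet } B\Big\}.
$$

This value is nondecreasing in $B$ and nonincreasing in $Z$. Let $\mathrm{LP}(B)=\mathrm{LP}(B\mid\emptyset)$.

We use three known tools. The first is Jain's rounding theorem, applied to $G$ with $Z\cup\{r\}$ contracted.

**Theorem 2** (Jain 2001). *There is an edge set $F(B\mid Z)$ that satisfies the constraints of $\mathrm{LP}(B\mid Z)$ and costs at most $2\,\mathrm{LP}(B\mid Z)$.*

If $H$ serves $Z$, then $H\cup F(B\mid Z)$ serves $Z\cup B$.

**Theorem 3** (Lovász 1976; Mader 1978). *Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired so that replacing each pair $uv,vw$ by an edge $uw$, and deleting $v$, preserves the edge connectivity between every two other vertices.*

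The third tool is the online fractional covering method of Alon et al. (2006) and Buchbinder and Naor (2009). Appendix A proves the form that we need.

**Lemma 4.** *A deterministic online algorithm maintains vectors $x^1\le x^2\le\cdots$ in $[0,1]^E$ such that $x^i$ serves $t_i$ and $c(x^q)\le4(1+\ln m)\,\mathrm{OPT}$.*

It remains to round these vectors online.

### 2.2 Warm-up: The Greedy Algorithm

**Greedy:** When $t_i$ arrives, buy a cheapest collection of $k$ edge-disjoint paths from $t_i$ to the set $\{r,t_1,\dots,t_{i-1}\}$.

By the integrality of minimum-cost flows, this step costs at most $\mathrm{LP}(\{t_i\}\mid\{t_1,\dots,t_{i-1}\})\le\mathrm{OPT}$. The following behavior is essentially known. We include it because it explains what predictions should accomplish.

**Theorem 5.** *The competitive ratio of Greedy is $\Theta(q)$. If the terminals arrive in uniformly random order, its expected cost is $O(\log(2q))\,\mathrm{OPT}$.*

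The second claim rests on a leave-one-out inequality. We prove it for groups of terminals, as the main algorithm requires.

**Lemma 6.** *Let $B_1,\dots,B_p\subseteq U$ be disjoint, with union $B$. Then*

$$
\sum_{i=1}^p\mathrm{LP}(B_i\mid B\setminus B_i)\le2\,\mathrm{LP}(B).
$$

*Proof.* Let $y$ be a rational optimal solution of $\mathrm{LP}(B)$. Choose a positive integer $N$ such that every $Ny_e$ is an even integer, and replace each edge $e$ by $Ny_e$ copies. All degrees are now even, and each vertex of $B$ is $Nk$-edge-connected to $r$.

Apply Theorem 3 to every vertex outside $B\cup\{r\}$, discarding loops. This gives a multigraph $Y$ on $B\cup\{r\}$ with the same connectivities. Its edges correspond to trails that use disjoint sets of edge copies.

Let $y^i_e$ be $1/N$ times the number of copies of $e$ on trails with an end in $B_i$. Then $y^i\le y$. Since a trail has two ends, we also have $\sum_i y^i\le2y$.

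Consider a set $S$ that meets $B_i$ and avoids both $r$ and $B\setminus B_i$. At least $Nk$ edges of $Y$ leave $S\cap B$. Each has an end in $B_i$, and its trail crosses $\delta(S)$. Hence $y^i(\delta(S))\ge k$. So $y^i$ is feasible for $\mathrm{LP}(B_i\mid B\setminus B_i)$, and summing the costs proves the lemma. ∎

*Proof of Theorem 5.* Each step costs at most $\mathrm{OPT}$, so the ratio is at most $q$.

For the lower bound, let $k=2$. Take a path $r,t_1,\dots,t_q$ of zero-cost edges, and add a chord $rt_i$ of cost $1+i/q$ for each $i$. Terminal $t_i$ needs a chord $rt_j$ with $j\ge i$. Greedy buys every chord, while the last chord alone is feasible.

In random order, condition on the set formed by the first $i$ terminals. Each of its members is equally likely to be $t_i$. By Lemma 6 with singleton groups, step $i$ has expected cost at most $2\,\mathrm{OPT}/i$. Summing over $i$ finishes the proof. ∎

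### 2.3 An Improved Algorithm That Makes Its Own Predictions

Greedy fails when early terminals would have been cheap had later terminals been connected first. We therefore connect some likely future terminals in advance. The fractional solution tells us which futures to consider.

**Theorem 7.** *Let $x^1\le\dots\le x^q$ be a fixed sequence in $[0,1]^E$ such that $x^i$ serves $t_i$. If $x^i$ is revealed together with $t_i$, then a randomized online algorithm serves every terminal on arrival at expected total cost $O(\log^2(2q))\,c(x^q)$.*

**The Potential.** Suppose that $B$ and $B'$ are two possible futures. We would like serving one of them to reduce the cost of the other, on average, to half the cost of $B\cup B'$. The factor 2 in Lemma 6 cancels exactly this gain. We avoid the loss by using the left side of that lemma as our measure of cost. Define

$$
g(B\mid Z)=\max\ \sum_{i=1}^p\mathrm{LP}\Big(B_i\ \Big|\ Z\cup\bigcup_{j\ne i}B_j\Big).
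$$

The maximum is over all families of disjoint nonempty subsets $B_1,\dots,B_p$ of $B\setminus Z$. The family need not cover $B\setminus Z$, and the empty family has value zero.

**Lemma 8.** *For all $B,B',Z\subseteq U$:*

1. $\mathrm{LP}(B\mid Z)\le g(B\mid Z)$.
2. $g(B\mid\emptyset)\le2\,\mathrm{LP}(B)$.
3. $g(B\mid Z\cup B')+g(B'\mid Z\cup B)\le g(B\cup B'\mid Z)$.

*Proof.* The first claim is trivial if $B\subseteq Z$. Otherwise, take the family consisting of $B\setminus Z$ alone. The second claim follows from Lemma 6 and the monotonicity of $\mathrm{LP}$.

For the third, let $\mathcal F$ and $\mathcal F'$ be families attaining the two terms on the left. Members of $\mathcal F$ lie in $B\setminus(Z\cup B')$, and members of $\mathcal F'$ lie in $B'\setminus(Z\cup B)$. Thus $\mathcal F\cup\mathcal F'$ is an admissible family for $g(B\cup B'\mid Z)$.

In the combined family, a member of $\mathcal F$ is conditioned on $Z$, the other members of $\mathcal F$, and the members of $\mathcal F'$. On the left side it was conditioned on $Z$, the other members of $\mathcal F$, and all of $B'$. The conditioning set has not grown, so its term has not decreased. The same holds for members of $\mathcal F'$. ∎

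The factor 2 now appears only in the second claim, which we use once. The third claim, which we use repeatedly, loses nothing.

**Time and Possible Futures.** We measure time by fractional cost. Let $x^0$ be the indicator vector of the zero-cost edges. We buy these edges at the start and assume $x^0\le x^1$. Interpolating linearly between consecutive vectors gives a nondecreasing path $x(s)$ with $c(x(s))=s$. Terminal $t_i$ has *time* $c(x^i)$. When it arrives, the path is known up to that time. Terminals with time zero are already served.

For now, suppose that we are given $W>0$ and an integer $L\ge1$, and must serve at most $2^L$ terminals whose times lie in $(0,W]$. For $0\le\ell\le L$, let

$$
\tau_\ell=2^{-\ell}W,\qquad \rho_\ell=\Big(1+\frac{L-\ell}{2}\Big)\tau_\ell .
$$

These values satisfy

$$
\rho_L=\tau_L,\qquad \rho_{\ell-1}=2\rho_\ell+\tau_\ell. \tag{1}
$$

The *intervals of level $\ell$* are $(j\tau_\ell,(j+1)\tau_\ell]$ for $0\le j<2^\ell$. Under inclusion, the intervals form a binary tree. For an interval $I$ of level $\ell$ with left endpoint $s_I$, define its family of *possible futures* by

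$$
\mathcal B_I=\big\{B\subseteq U:\ \text{some } y\in[0,1]^E \text{ with } y\ge x(s_I) \text{ and } c(y)\le s_I+\rho_\ell \text{ serves } B\big\}.
$$

This family is finite, contains $\emptyset$, and is known at time $s_I$.

**Lemma 9.** *If $J$ is the parent of $I$ and $B,B'\in\mathcal B_I$, then $B\cup B'\in\mathcal B_J$.*

*Proof.* Let $I$ have level $\ell$, and let $y,y'$ be witnesses for $B,B'$. Their coordinatewise maximum serves $B\cup B'$ and dominates $x(s_J)$. Since both $y$ and $y'$ dominate $x(s_I)$, the maximum costs at most $s_I+2\rho_\ell$. As $s_I\le s_J+\tau_\ell$, this is at most $s_J+\rho_{\ell-1}$ by (1). ∎

**Online Rounding with Sampled Predictions (ORSP):** The algorithm *opens* intervals. Each opened interval $I$ has a random set $Z_I\subseteq U$ that the bought edges serve. Initially only the level-0 interval is open, and its set is empty. When a terminal $t$ with time $s$ arrives, perform two steps.

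- **Step 1 (predict).** For $\ell=1,\dots,L$, let $I$ be the level-$\ell$ interval containing $s$, and let $J$ be its parent. If $I$ is not yet open, open it as follows. Form the matrix
$$
A_I(B,P)=\mathbb E\big[g(B\mid Z_J\cup P)\big],\qquad B,P\in\mathcal B_I .
$$
Compute a distribution $\nu_I$ on $\mathcal B_I$ that minimizes $\max_{B\in\mathcal B_I}\sum_P\nu_I(P)A_I(B,P)$. Draw a prediction $P_I\sim\nu_I$, buy $F(P_I\mid Z_J)$, and set $Z_I=Z_J\cup P_I$.
- **Step 2 (connect).** Let $I$ be the level-$L$ interval containing $s$. Buy $F(\{t\}\mid Z_I)$.

The expectation defining $A_I$ is over the distribution of $Z_J$. It ignores the value that was actually drawn. Ties are broken deterministically. Hence the opened intervals and the distributions $\nu_I$ depend only on the input, and the predictions $P_I$ are independent.

Computing $\nu_I$ requires the fractional path only up to time $s_I<s$, so the algorithm is online. It is feasible by the remark after Theorem 2.

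Let $\Gamma=2\rho_0=(L+2)W$. The next lemma shows that each level of predictions halves our bound on the cost of every possible future.

**Lemma 10.** *For every opened interval $I$ of level $\ell$ and every $B\in\mathcal B_I$,*

$$
\mathbb E\big[g(B\mid Z_I)\big]\le2^{-\ell}\,\Gamma .
$$

*Proof.* We use induction on $\ell$. At level 0 we have $s_I=0$, so $\mathrm{LP}(B)\le\rho_0$. Lemma 8(2) gives the claim.

Let $\ell\ge1$, and let $J$ be the parent of $I$. For all $B,P\in\mathcal B_I$, Lemma 8(3), Lemma 9 and the induction hypothesis give

$$
A_I(B,P)+A_I(P,B)\le\mathbb E\big[g(B\cup P\mid Z_J)\big]\le2^{-(\ell-1)}\Gamma .
$$

Average this inequality over $B$ and $P$ drawn independently from an arbitrary distribution $\mu$ on $\mathcal B_I$. The two terms on the left have the same mean, so $\mu^{\top}A_I\,\mu\le2^{-\ell}\Gamma$. By von Neumann's minimax theorem,

$$
\min_\nu\max_\mu\ \mu^{\top}A_I\,\nu\;=\;\max_\mu\min_\nu\ \mu^{\top}A_I\,\nu\;\le\;\max_\mu\ \mu^{\top}A_I\,\mu\;\le\;2^{-\ell}\Gamma .
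$$

The distribution $\nu_I$ attains the minimum on the left. Since $P_I$ is independent of $Z_J$, every $B\in\mathcal B_I$ satisfies

$$
\mathbb E[g(B\mid Z_I)]=\sum_P\nu_I(P)A_I(B,P)\le2^{-\ell}\Gamma. \qquad ∎
$$

**Lemma 11.** *The expected cost of ORSP is at most $(4L+2)(L+2)W$.*

*Proof.* First consider Step 1 for an interval $I$ of level $\ell$ with parent $J$. By Theorem 2 and Lemma 8(1), the purchase costs at most $2g(P_I\mid Z_J)$. The prediction $P_I$ is independent of $Z_J$, and it belongs to $\mathcal B_J$ by Lemma 9. Lemma 10 therefore bounds the expected cost by $2\cdot2^{-(\ell-1)}\Gamma$. There are $2^\ell$ intervals of level $\ell$, so each of the $L$ levels contributes at most $4\Gamma$.

Now consider Step 2 for a terminal $t$ whose time $s$ lies in the level-$L$ interval $I$. The vector $x(s)$ serves $t$, dominates $x(s_I)$, and costs $s\le s_I+\rho_L$. Thus $\{t\}\in\mathcal B_I$. By Theorem 2, Lemma 8(1) and Lemma 10, the expected cost of the step is at most $2\cdot2^{-L}\Gamma$. There are at most $2^L$ terminals, so Step 2 contributes at most $2\Gamma$.

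The total is at most $(4L+2)\Gamma$. ∎

*Proof of Theorem 7.* It remains to remove the knowledge of $W$ and $L$. For integers $a$ and $b\ge0$, keep a separate copy of ORSP with $W=2^a$ and $L=2^b$. Every copy sees the fractional path, but buys edges only when it is given a terminal.

Give a terminal $t_i$ with time $s>0$ to the copy where $a=\lceil\log s\rceil$ and $b$ is the least nonnegative integer with $i\le2^{2^b}$. Each copy then meets the assumptions of Lemma 11 and has expected cost $O(4^b2^a)$.

Every copy that is used has $2^a<2c(x^q)$ and $2^b\le2\log(2q)$. Summing the two geometric series gives $O(\log^2(2q))\,c(x^q)$. ∎

*Proof of Theorem 1.* The vectors from Lemma 4 depend only on the terminal sequence. Applying Theorem 7 to them gives expected cost $O(\log m\log^2(2q))\,\mathrm{OPT}$. ∎

## 3 $k$-Connected Steiner Tree with Predicted Terminals

Now suppose that a predicted set $\hat T\subseteq U$ is given in advance, and let $T$ be the true terminal set. We use the error measure of Xu and Moseley (2022),

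$$
\eta=\max\{|T|,|\hat T|\}-|T\cap\hat T| .
$$

**Theorem 12.** *For every $k$, there is a randomized algorithm with competitive ratio $O(1+\min\{\eta,\ \log m\log^2(\eta+2)\})$. It does not need to know $\eta$. Its ratio is also $O(\log m\log^2(2q))$ for every prediction.*

We first combine the two algorithms of Section 2.

**Lemma 13.** *There are an absolute constant $C$ and an online algorithm $\mathcal A$ whose competitive ratio on $p$ terminals is at most $h(p)=C\min\{p,\ \log m\log^2(2p)\}$.*

*Proof.* Let $f(p)=\log m\log^2(2p)$, and let $p_0$ be the least positive integer with $p_0>f(p_0)$. Use Greedy on the first $p_0-1$ terminals and Theorem 1 on the rest.

If $p<p_0$, the ratio is at most $p$, and $p\le f(p)$.

If $p\ge p_0$, the ratio is $O(f(p))$, because $p_0-1\le f(p_0-1)\le f(p)$. In this case $\log(2p)/\log(2p_0)\le1+\log(p/p_0)\le2\sqrt{p/p_0}$. Hence $f(p)\le4pf(p_0)/p_0<4p$. ∎

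Set $h(0)=0$. Following the idea of Azar, Panigrahi, and Touitou (2022), we balance spending on the prediction against spending by the online algorithm.

**Online Algorithm with a Prediction Budget:** Buy all zero-cost edges, and ignore terminals that they serve. When the first other terminal arrives, start a phase whose budget $\omega$ is the smallest positive edge cost.

At the start of each phase, buy an edge set $D$ of cost at most $\omega$ that serves as many vertices of $\hat T$ as possible. Set $Q=\emptyset$ and start a fresh copy of $\mathcal A$. Handle a terminal $t$ as follows.

- **Case 1:** If $D$ serves $t$, do nothing.
- **Case 2:** Otherwise, if $h(|Q|+1)\,\mathrm{OPT}(Q\cup\{t\})\le\omega$, add $t$ to $Q$ and give it to $\mathcal A$.
- **Case 3:** Otherwise, double $\omega$, start a new phase, and consider $t$ again.

*Proof of Theorem 12.* The phases do not depend on random choices, so each copy of $\mathcal A$ receives a fixed sequence. By the test in Case 2, a phase has expected cost at most $2\omega$. The expected total is therefore at most four times the last budget. The first budget is at most $\mathrm{OPT}$.

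Consider a phase with $\omega\ge\mathrm{OPT}$. The optimal solution is a candidate for $D$, so $D$ misses at most $|\hat T\setminus T|\le\eta$ vertices of $\hat T$. Also $|T\setminus\hat T|\le\eta$. Thus at most $p=\min\{2\eta,q\}$ terminals fall outside Case 1.

It follows that Case 3 cannot occur once $\omega\ge\max\{1,h(p)\}\,\mathrm{OPT}$. The last budget is at most twice this value, so the ratio is at most $8\max\{1,h(p)\}$. ∎

The linear dependence on small errors is necessary. The proof is the standard binary-tree argument for online 2-connectivity (cf. Gupta, Krishnaswamy, and Ravi 2009).

**Theorem 14.** *Let $k=2$. For every integer $d\ge1$, there is a graph with fewer than $2^{d+1}$ vertices on which every randomized algorithm has ratio at least $(d+1)/2$ for some input with $\eta=d$.*

*Proof.* Take a complete binary tree of depth $d$ with root $r$ and zero-cost edges. Add a unit-cost chord from each leaf to $r$. Let $\hat T=\emptyset$, and let $r,t_1,\dots,t_d$ be a uniformly random root-to-leaf path. Then $\eta=d$ and $\mathrm{OPT}=1$.

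After serving $t_i$, the algorithm owns a chord whose leaf is in the subtree of $t_i$. For $i<d$, fix one such chord. With probability $1/2$, its leaf is outside the subtree of $t_{i+1}$. The chords for which this happens are distinct from each other and from the chord at $t_d$. The expected cost is thus at least $1+(d-1)/2$, and some fixed path attains this bound. ∎

## 4 General Covering Problems and Vertex Failures

The analysis of ORSP uses very little about graphs. In a *covering problem*, there is a set $E$ of $m$ elements with nonnegative costs and a known finite set $U$ of possible requests. Each request $t$ has a finite set $\mathcal C_t$ of constraints $x(A)\ge b$, where $A\subseteq E$ and $b\le|A|$ is an integer. Different requests may share constraints.

Write $\mathcal C_B=\bigcup_{t\in B}\mathcal C_t$. A vector serves $B$ if it satisfies $\mathcal C_B$. Let $\mathrm{LP}(B\mid Z)$ be the least cost of a vector in $[0,1]^E$ satisfying $\mathcal C_B\setminus\mathcal C_Z$.

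**Theorem 15.** *Suppose that a covering problem has the following two properties.*

- *Integrality gap: for all $B,Z$, some subset of $E$ of cost at most $\beta\,\mathrm{LP}(B\mid Z)$ satisfies $\mathcal C_B\setminus\mathcal C_Z$.*
- *Leave-one-out: for all disjoint $B_1,\dots,B_p$ with union $B$, we have $\sum_i\mathrm{LP}(B_i\mid B\setminus B_i)\le\alpha\,\mathrm{LP}(B)$.*

*Then any fixed nondecreasing sequence of fractional solutions can be rounded online with expected loss $O(\alpha\beta\log^2(2q))$. The problem has a randomized $O(\alpha\beta\log m\log^2(2q))$-competitive algorithm.*

*Proof.* The function $\mathrm{LP}(B\mid Z)$ is still nondecreasing in $B$ and nonincreasing in $Z$, and it equals $\mathrm{LP}(B\setminus Z\mid Z)$. So Lemma 8 holds with $\alpha$ in place of 2. Lemma 9 is unchanged, and Lemma 10 holds with $\Gamma=\alpha\rho_0$. The proof of Lemma 11 then gives expected cost at most $\beta(2L+1)\Gamma$. We remove the knowledge of $W$ and $L$ as in Theorem 7. Finally, Appendix A proves Lemma 4 for all covering problems. ∎

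We apply this theorem to *element connectivity*. A set $R\subseteq V$ of reliable vertices is given in advance and contains the root and every possible terminal. Each terminal now needs $k$ paths to $r$ that share no edge and no vertex outside $R$.

**Theorem 16.** *Theorems 1 and 12 also hold for element connectivity.*

By Menger's theorem, the constraints are indexed by disjoint sets $S\subseteq V\setminus\{r\}$ and $X\subseteq V\setminus R$. They read

$$
x\big(E(S,\ V\setminus(S\cup X))\big)\ge k-|X|, \tag{2}
$$

where $E(S,S')$ is the set of edges between $S$ and $S'$. Such a constraint belongs to $\mathcal C_t$ when $t\in S$. The following lemma is proved in Appendix A.

**Lemma 17.** *The constraints (2) have the leave-one-out property with $\alpha=4$.*

*Proof of Theorem 16.* Fleischer, Jain, and Williamson (2006) show that the relaxation (2) has integrality gap at most 2. Applying their result after contracting the reliable set $Z\cup\{r\}$ gives $\beta=2$. Lemma 17 and Theorem 15 then give the bound of Theorem 1. Section 3 uses only this bound and the fact that one terminal can be served at cost at most $\mathrm{OPT}$, so it applies as well. ∎

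## 5 Conclusion

Online Steiner tree has a polylogarithmic competitive ratio at every level of edge connectivity, and a constant ratio with accurate predictions. The proof reduces online rounding to two offline inequalities.

The main remaining question concerns arbitrary request pairs, where the leave-one-out property fails. Take a path of $q$ zero-cost edges closed into a cycle by one unit-cost edge, and request 2-connectivity between the ends of each path edge. Each request needs the expensive edge even after the constraints of all other requests are dropped, so $\alpha\ge q$.

It is also open whether Theorem 1 can be achieved in polynomial time, and where the optimal ratio lies between $\log n$ and $\log^3 n$.

## A Omitted Proofs

*Proof of Lemma 4.* We prove the lemma for any covering problem. Zero-cost elements always have value 1, which suffices while the optimum is zero. After that, let $\omega$ be the least power of two that is at least the integral optimum of the requests so far.

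Whenever $\omega$ takes a new value, start a phase with a new vector $w$. Set $w_e=\min\{1,\omega/(mc_e)\}$ if $0<c_e\le\omega$, and $w_e=0$ if $c_e>\omega$. Initially $c(w)\le\omega$.

Process the constraints of the arriving request one by one. While a constraint $w(A)\ge b$ is violated, continuously raise each $w_e$ with $e\in A$ and $w_e<1$ at rate $w_e/c_e$.

Let $F^*$ be an optimal integral solution for all requests up to the end of the phase. Then $c(F^*)\le\omega$, so $w_e\ge1/m$ for $e\in F^*$. The potential

$$
\Phi=\sum_{e\in F^*}c_e\ln(1/w_e)
$$

is therefore nonnegative and initially at most $\omega\ln m$.

Consider a moment when the constraint is violated, and let $a$ elements of $A$ have value 1. The cost $c(w)$ grows at rate $w(A)-a<b-a$. The set $F^*\cap A$ has at least $b-a$ elements of value below 1, and each decreases $\Phi$ at rate 1. Since $b-a\ge1$, the raising terminates. The total increase of $c(w)$ in the phase is at most $\omega\ln m$.

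Let $x^i$ be the coordinatewise maximum of the vectors of all phases so far. The values of $\omega$ sum to at most $4\,\mathrm{OPT}$, which proves the lemma. ∎

*Proof of Lemma 17.* We use the reduction lemma of Chekuri and Korula (2009), which extends work of Hind and Oellermann (1996). In a graph with terminal set $K$, call paths element-disjoint if they share no edge and no nonterminal. The lemma states that any edge between two nonterminals can be either deleted or contracted so that, for every pair of terminals, the maximum number of element-disjoint paths is preserved.

Let $B_1,\dots,B_p$ be disjoint with union $B$, and let $K=B\cup\{r\}$. Take a rational optimal solution $y$ of $\mathrm{LP}(B)$ and a positive integer $N$ with $Ny$ integral. Build a graph as follows.

- Make one copy of each vertex in $K$, $Nk$ copies of each vertex in $R\setminus K$, and $N$ copies of each vertex outside $R$.
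- For each edge $e=uv$, create $Ny_e$ disjoint edges on new vertices, called the *copies of $e$*. Join one end of each to all copies of $u$, and the other end to all copies of $v$.

By (2), $y$ supports a flow of value $k$ from each $t\in B$ to $r$ that sends at most one unit through each vertex outside $R$. Scaling by $N$ and using flow integrality, $t$ has $Nk$ element-disjoint paths to $r$ in the new graph.

Apply the reduction lemma until no two nonterminals are adjacent. Each remaining nonterminal corresponds to a connected set of nonterminals in the graph we built, which we call a *block*. The blocks are disjoint. No two terminals are adjacent, so for every nonempty $K'\subseteq B$, at least $Nk$ blocks are adjacent to both $K'$ and $K\setminus K'$.

For each block adjacent to at least two terminals, take a spanning tree and attach each adjacent terminal as a leaf. Walk around this tree, traversing each edge twice, and cut the walk at the terminals into *segments*. Let $y^i_e$ be $1/N$ times the number of copies of $e$ that lie on some segment with an end in $B_i$. Then $y^i\le y$. Each copy lies on at most two segments and each segment has two ends, so $\sum_i y^i\le4y$.

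Consider a constraint $(S,X)$ of $\mathrm{LP}(B_i\mid B\setminus B_i)$. Then $K'=S\cap K$ is a nonempty subset of $B_i$. Each block adjacent to both $K'$ and $K\setminus K'$ has a segment with one end in each of these sets. This segment projects to a walk in $G$ from $S$ to $V\setminus(S\cup X)$. Hence it contains a copy of a vertex of $X$ or a copy of an edge of $E(S,V\setminus(S\cup X))$.

There are at least $Nk$ such blocks, and at most $N|X|$ of them contain a copy of a vertex of $X$. The others contribute distinct edge copies, so $y^i$ satisfies (2) for $(S,X)$. Therefore

$$
\sum_i\mathrm{LP}(B_i\mid B\setminus B_i)\le\sum_i c(y^i)\le4\,\mathrm{LP}(B). \qquad ∎
$$
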